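# Sparseness sets the boundary between synchronization and chaos in the directed multiplex Kuramoto model at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the two-layer Kuramoto model of cortical activity on directed Erdős–Rényi layers of mean degree $k$, with Gaussian frequencies and wrapped Cauchy initial phases. We let the size, then $k$, then time tend to infinity, in the window where the coupling $K$ is of order $k^{1/2}$ and the phase shift $\delta$ differs from $\pi$ by order $k^{-1/4}$. We prove that the order parameter obeys an Ott–Antonsen equation with one extra damping term, generated by a self-consistent Gaussian process. The window contains a synchronized phase with frequency suppression, an incoherent phase, and a region where they coexist. For small $K/\sqrt k$ we find the boundary explicitly. Throughout the window, either the network synchronizes and the largest Lyapunov exponent is zero, or that exponent is at least $K(1+\cos\delta)/4$.

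---

Cortical populations can oscillate in unison, as in a seizure, or irregularly, as at rest. Sadilek and Thurner [1] proposed that both regimes are phases of one system. From Wilson–Cowan oscillators with delayed inhibition they obtained the multiplex Kuramoto model (MKM)

$$
\frac{d\phi_i}{dt}=\omega_i+\frac Kk\sum_{j=1}^NA_{ij}\sin(\phi_j-\phi_i)+\frac Kk\sum_{j=1}^NB_{ij}\sin(\phi_j-\phi_i-\delta).\tag{1}
$$

The layer $A$ carries excitatory–excitatory links and the layer $B$ carries excitatory–inhibitory links. The coupling $K$ stands for cerebral blood flow and the shift $\delta\in[0,\pi]$ for GABA concentration. In simulations with mean degree $k\approx6$ and strong coupling, synchronization gave way to chaos near $\delta=\pi/2$. The two behaviors excluded each other, and the link density appeared to matter little.

Ordinary mean-field theory does not account for this transition. Replacing both layers by their averages [2,3] turns Eq. (1) into the Sakaguchi–Kuramoto model [4] with lag $\delta/2$, which has a synchronized state at strong coupling for every $\delta<\pi$. The explanation must lie in the fluctuations of the input to a region. In this work we identify the scale on which these fluctuations compete with the mean field, derive the limiting dynamics there, and prove that it contains the transition. We make three assumptions.

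*(i) Directed random layers.* The entries $A_{ij},B_{ij}$, $i\ne j$, are independent Bernoulli variables of mean $k/N$. The $\omega_i$ are independent with standard normal density $g$.

*(ii) Partially coherent initial phases.* For a fixed $r_0\in(0,1)$,

$$
e^{i\phi_j(0)}=\frac{e^{i\theta_j(0)}+r_0}{1+r_0e^{i\theta_j(0)}},\tag{2}
$$

with independent uniform $\theta_j(0)$. This is the wrapped Cauchy law with order parameter $r_0$. Layers, frequencies and phases are mutually independent.

*(iii) Critical window.* We let $N\to\infty$ and then $k\to\infty$, keeping fixed the positive numbers

$$
\sigma=K\sqrt{2/k},\qquad \gamma=\sqrt{k/2}\,(1+\cos\delta).\tag{3}
$$

Thus $\pi-\delta\sim(8\gamma^2/k)^{1/4}$. Here $\sigma$ is the size of the input fluctuations, and $\gamma$ is the net attraction of the two layers in units of $\sigma$. We write $\tau=\sigma t$. The symbol $\operatorname{Lim}$ denotes the iterated limit at fixed time, with the inner limit taken in probability.

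We study the three observables of Ref. [1]. The order parameter and the average frequency deviation are

$$
r=\Big|\frac1N\sum_je^{i\phi_j}\Big|,\qquad \Omega=\frac1N\sum_j\frac{d\phi_j}{dt}.
$$

For the Lyapunov exponent, run the same network a second time from $\tilde\theta_j(0)=\theta_j(0)+d_0\epsilon_j$, with independent fair signs $\epsilon_j$. Let $d=N^{-1}\sum_j|e^{i\phi_j}-e^{i\tilde\phi_j}|$ be the 1-norm separation, and put

$$
\Lambda(\tau)=\lim_{d_0\to0}\operatorname{Lim}\frac{d}{d_0},\qquad \lambda_{max}=\limsup_{t\to\infty}\frac1t\ln\Lambda(\sigma t).\tag{4}
$$

*Reduced dynamics.* Let $\beta(y)=(1+y)/(1-y)$, and let a prime denote $d/d\tau$. Consider a deterministic function $y(\tau)$ and one random phase $\theta(\tau)$ satisfying

$$
\begin{aligned}
y'&=y(1-y)\big[\gamma-(2-y)\,a\big], & a(\tau)&=\mathbb E\operatorname{Re}\big(e^{-i\theta}G\big),\\
\theta'&=\frac{\omega}{\sigma}\beta(y)+\operatorname{Im}\big(e^{-i\theta}G\big), & \mathbb E\,G(\tau_1)\overline{G(\tau_2)}&=\mathbb E\,e^{i\theta(\tau_1)-i\theta(\tau_2)}.
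\end{aligned}\tag{5}
$$

Here $y(0)=y_0=r_0^2$, the phase $\theta(0)$ is uniform, and $\omega$ has density $g$. The process $G$ is continuous, centered, complex Gaussian and circular, meaning $\mathbb E\,G(\tau_1)G(\tau_2)=0$. The objects $\theta(0),\omega,G$ are independent.

**Theorem 1.** *System (5) has a solution for all $\tau\ge0$, unique in law. Under (i)–(iii), for every $t\geq0$,*

$$
\operatorname{Lim}\,r^2=y(\sigma t),\qquad \operatorname{Lim}\,\frac{\Omega}{K\sin\delta}=-y(\sigma t).
$$

For $a=0$ the first line of (5) is the Ott–Antonsen equation [5] for identical oscillators. Sparseness enters through the single function $a$, the mean alignment of an oscillator with its fluctuating input. The second limit shows that, to leading order, frequency suppression is proportional to $r^2$.

*Synchronization.* Both phases occur inside the window.

**Theorem 2.** *Let $\sigma,\gamma>0$ and $r_0\in(0,1)$. The solution of (5) behaves as follows as $\tau\to\infty$.*

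*(a) If $\gamma>\min\{\sqrt\pi,\ 2\sigma/\beta(y_0)\}$, then $y\to1$.*

*(b) There is $\gamma_0(\sigma,r_0)>0$ such that $y\to0$ whenever $\gamma<\gamma_0$.*

*(c) Fix $r_0$ and $\kappa=\gamma/\sigma$, and let*

$$
f(y)=\frac{\sqrt\pi}{4}\,\frac{(2-y)(1-y)}{1+y}.
$$

*If $\kappa>f(y_0)$, then $y\to1$ for all sufficiently small $\sigma$. If $\kappa<f(y_0)$, then $y\to0$ for all sufficiently small $\sigma$.*

Parts (a) and (b) fix the exponent $1/4$ from both sides. For each $\sigma$ and $r_0$, the network synchronizes if $(\pi-\delta)k^{1/4}$ tends to a constant above $(8\pi)^{1/4}$. It loses all coherence if that constant is small enough, even for $r_0$ close to 1.

The two phases also coexist. At the parameters of (b), part (a) shows that a sufficiently large initial coherence still leads to synchronization.

In the original variables, the boundary in (c) is

$$
K_*=\frac{2k(1+\cos\delta)}{\sqrt\pi}\,\frac{1+r_0^2}{(2-r_0^2)(1-r_0^2)}.\tag{6}
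$$

Coherence grows for $K<K_*$ and decays for $K>K_*$. In this regime, stronger coupling destroys synchronization.

*Chaotic dynamics.* The exclusion observed in Ref. [1] holds exactly in the window, and there is no third behavior.

**Theorem 3.** *Under (i)–(iii), the limit $\Lambda$ in Eq. (4) exists, and exactly one of the following holds.*

*(a) $y\to1$ and $1\le\Lambda\le C$ for some constant $C$, so that $\lambda_{max}=0$.*

*(b) $y\not\to1$ and $\lambda_{max}\ge\sigma\gamma/4=K(1+\cos\delta)/4>0$.*

The reason is that the alignment $a$, which damps the order parameter, also bounds the stretching of perturbations from below.

For $y=0$, the second line of (5) is the dynamical mean-field theory of Stiller and Radons [6] for zero-mean asymmetric couplings; see Refs. [7,8] for recent formulations. For that model, León and Pazó [9] found $\lambda_{max}\propto\sigma^2$ numerically at weak coupling, and they computed the dissipation $\sqrt\pi\sigma^2/4$ by a perturbative cavity argument. Equation (S17) below proves this dissipation formula for (5), uniformly in time. In the incoherent case of Theorem 2(c) we also obtain $\lambda_{max}\ge\sqrt\pi\sigma^2/8-O(\sigma^3)$. The use of two replicas to detect chaos goes back to Ref. [10]. A critical in-degree for collective oscillations has been observed in balanced spiking networks [11]. To our knowledge the coupled system (5), the window (3), and Theorems 2 and 3 are new.

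The proofs use several known tools. The Möbius frame and the logarithmic functional of Sec. II come from Watanabe–Strogatz theory [12–14], whose perturbations were studied in Ref. [15]. Continuation to complex frequencies is taken from Ref. [5]. The lower bound on $\int a$ is a localized form of the nonlinear Plancherel identity [16]. The passage to a random tree is standard [17,18].

The results have definite limits. The derivation of Eq. (1) imposes no symmetry on the layers, but the analysis of $\delta=0$ in Ref. [1] treats them as undirected. Our proofs do not cover undirected layers, where an oscillator acts back on its own inputs. They do not describe $t\to\infty$ at fixed $N$ or $k$, or the weak-coupling background phase, which lies outside the window. Setting $k=6$ in $\gamma=\sqrt\pi$ gives $\delta\approx0.49\pi$, close to the reported boundary, but this is only an extrapolation.

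In summary, for directed layers of large degree the transition between the seizure-like and resting-like phases is a competition between net attraction and input fluctuations. It occurs at $\pi-\delta\asymp k^{-1/4}$ for $K\asymp\sqrt k$, and it shows bistability. In this window, every failure to synchronize is chaotic.

---

# Supplemental Material

We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable, and $C,c$ for positive constants. Suppose that $\theta'=\varpi+\operatorname{Im}(e^{-i\theta}h)$, and that $\theta_*$ solves the same equation with $\varpi_*,h_*$. Gronwall's inequality gives

$$
|\theta-\theta_*|(\tau)\le e^{\int_0^\tau|h|}\Big(|\theta-\theta_*|(0)+\int_0^\tau\big(|\varpi-\varpi_*|+|h-h_*|\big)\Big).\tag{S1}
$$

## I. The limit $N\to\infty$

Fix $k$. Consider the random rooted tree in which every vertex has independent Poisson($k$) numbers of children of types $A$ and $B$. The children are the inputs of the vertex. Each vertex carries independent marks $(\theta_j(0),\omega_j,\epsilon_j)$.

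Cut the tree at depth $n$, prescribe arbitrary continuous phases at that depth, and solve Eq. (1) above it. Let $\Delta_n(t)$ be the expected supremum of $\min\{2,|\phi-\phi_*|\}$ at the root, over two such prescriptions and over times up to $t$. If $\mathfrak n$ is the number of children of the root, then (S1) gives, for $t\le T$,

$$
\Delta_{n+1}(t)\le\frac Kk\,\mathbb E\big[\mathfrak n\,e^{K\mathfrak nT/k}\big]\int_0^t\Delta_n .
$$

Hence $\Delta_n(T)\le2(CT)^n/n!\to0$. Equation (1) therefore has a unique solution on the tree, and this solution is approximated by functions of finitely many generations. The same argument allows time-dependent frequencies.

As $N\to\infty$, the depth-$n$ input neighborhoods of two given vertices converge to two independent copies of the cut tree. A second-moment argument then shows that the averages defining $r$, $\Omega$ and $d$ converge in probability to expectations at the root. For $\Omega$ we use the uniformly integrable bound $|d\phi/dt|\le|\omega|+K\mathfrak n/k$.

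The subtrees of the children are independent copies of the whole tree. For a complex functional $Y$ of the tree, let $Y_j$ be its value on the subtree of child $j$, and set

$$
I[Y]=\frac1{\sqrt{2k}}\Big[\sum_{j\in A}Y_j-k\mathbb EY+e^{-i\delta}\Big(\sum_{j\in B}Y_j-k\mathbb EY\Big)\Big].
$$

This variable is independent of the marks of the root. It satisfies

$$
\mathbb E\,I[Y]\overline{I[Y_*]}=\mathbb E\,Y\overline{Y_*},\qquad \mathbb E\,I[Y]I[Y_*]=\tfrac12(1+e^{-2i\delta})\,\mathbb E\,YY_* .
$$

Its cumulants of order $m\ge2$ are $O(k^{1-m/2}\|Y\|_m^m)$. Hence $\|I[Y]\|_m\le C_m\|Y\|_m$ for even $m$. For $|Y|\le2$, the fourth-moment formula and the Poisson moment generating function give

$$
\|I[Y]\|_4\le C\big(\|Y\|_2+k^{-1/4}\big),\qquad \mathbb E\,e^{\lambda|I[Y]|}\le C_\lambda\quad(\lambda>0),\tag{S2}
$$

uniformly in $k\ge1$.

Let $z=e^{i\phi}$ at the root, $Z=\mathbb Ez$, and $\nu=\sqrt{k/2}\,\sin\delta$. In the time $\tau$, Eq. (1) reads

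$$
\phi'=\operatorname{Im}(\bar zH)+\xi,\qquad H=(\gamma-i\nu)Z,\qquad \xi=\frac\omega\sigma+\operatorname{Im}(\bar z\,I[z]).\tag{S3}
$$

In the window (3), both $1/\nu$ and $\sin\delta$ are of order $k^{-1/4}$. Since $\sigma\nu=K\sin\delta$, taking expectations in (S3) gives

$$
\lim_{N\to\infty}\frac{\Omega}{K\sin\delta}=-|Z|^2+O(k^{-1/4}).\tag{S4}
$$

## II. Derivation of the reduced system

In this section we prove Theorem 1. The mean field $H$ is large, so we first remove it by an exact change of variables. We then average over the fast angle that remains.

*Möbius frame.* Let $M_\tau$ solve $M'=(H-\bar HM^2)/2$ with $M_0(\zeta)=(\zeta+r_0)/(1+r_0\zeta)$. Each $M_\tau$ is a deterministic automorphism of the unit disk. Define $\zeta=e^{i\theta}$ by $z=M_\tau(\zeta)$. As long as $w=|M_\tau(0)|>0$, there are deterministic angles $\psi,\chi$ such that

$$
z=e^{i\psi}\frac{x+w}{1+wx}=e^{i\psi}\sum_{n\ge0}c_nx^n,\qquad x=e^{i\chi}\zeta .
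$$

Here $c_0=w$ and $c_n=(1-w^2)(-w)^{n-1}$ for $n\ge1$. Substitution in the equation for $M$ and in (S3) gives

$$
w'=\frac{1-w^2}2\operatorname{Re}(He^{-i\psi}),\qquad \chi'=-\frac{1-w^2}{2w}\operatorname{Im}(He^{-i\psi}),
$$

$$
\theta'=P\xi,\qquad P=\frac1{|\partial_\zeta M_\tau|}=\frac{|1+wx|^2}{1-w^2}.\tag{S5}
$$

With $G_n=I[\zeta^n]$, linearity gives $I[z]=e^{i\psi}\sum_nc_ne^{in\chi}G_n$.

On the same tree, define reference phases $\hat\zeta=e^{i\hat\theta}$. They solve Eq. (1) with $\omega_j$ replaced by $\omega_j\beta(w^2)$, starting from $\hat\theta_j(0)=\theta_j(0)$. Their law is invariant under a common rotation, so $\mathbb E\hat\zeta^n=0$ for $n\neq0$. With $\hat G_n=I[\hat\zeta^n]$, their equation is therefore

$$
\hat\theta'=\frac\omega\sigma\beta(w^2)+\operatorname{Im}\big(e^{-i\hat\theta}\hat G_1\big).\tag{S6}
$$

Put $D(\tau)=\|\zeta-\hat\zeta\|_2$. Then $|\mathbb E\zeta^n|\le nD$ for $n\ge1$.

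Fix $T$, and let $E_0=-\ln(1-r_0^2)$. Choose $0<w_-<w_+<1$ so that the range of $-\ln(1-w^2)$ on $(w_-,w_+)$ contains the interval

$$
\big[E_0e^{-(\gamma+3)T},\ E_0+(\gamma+3)T\big].\tag{S7}
$$

We first work up to the smaller of $T$ and the time at which $w$ leaves $(w_-,w_+)$. Constants may depend on $T,\sigma,\gamma,r_0$, but not on $k$. Since $Ze^{-i\psi}=w+O(D)$, we have

$$
\chi'=\frac\nu2(1-w^2)\big(1+O(D)\big),\qquad w'=O(1+\nu D).\tag{S8}
$$

For every finite $m$ we also have $\|\theta'\|_m+\|G_n\|_m\le C_m$ and $\|G_n'\|_m\le C_mn$.

**Lemma 1.** *Let*

$$
\mathcal F=\operatorname{Re}\sum_{l\in\mathbb Z}x^l\Big(b_l(w)\,\omega+\sum_{n\ge0}b_{ln}(w)\,e^{in\chi}G_n\Big),
$$

*where the coefficients and their $w$-derivatives decay geometrically in $|l|+n$, uniformly on $[w_-,w_+]$. Let $\langle\mathcal F\rangle$ be the mean over $\chi$ at fixed $w,\zeta,\omega,G_n$. Then $\mathcal F=\langle\mathcal F\rangle+U'+R$, where for every finite $m$*

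$$
\|U\|_m\le C_m/\nu,\qquad\|R\|_m\le C_m(D+1/\nu).
$$

*Proof.* Let $U$ be $2/[\nu(1-w^2)]$ times the mean-zero primitive of $\mathcal F-\langle\mathcal F\rangle$ in $\chi$. Differentiate $U$ along the solution. By (S8), the dependence on $\chi$ contributes $(\mathcal F-\langle\mathcal F\rangle)(1+O(D))$. The dependence on $w$ contributes $O(D+1/\nu)$ in $L^m$. By Hölder's inequality, the dependence on $\zeta$ and on the $G_n$ contributes $O(1/\nu)$. The geometric decay justifies all summations. ∎

*Phase equation.* We have $P\bar ze^{i\psi}=(\bar x+2w+w^2x)/(1-w^2)$ and $\langle P\rangle=\beta(w^2)$. Therefore

$$
\langle P\xi\rangle=\frac\omega\sigma\beta(w^2)+\operatorname{Im}(\bar\zeta G_1)+\frac{2w^2}{1-w^2}\operatorname{Im}G_0 .
$$

The last term is $O(\sin\delta)$ in every $L^m$. By Lemma 1, $\theta-U$ solves (S6) with $G_1$ in place of $\hat G_1$, up to an error of $L^4$ norm $O(D+k^{-1/4})$. By (S2), the same bound holds for $G_1-\hat G_1$. By (S2) and Jensen's inequality, $\exp\int_0^\tau|\hat G_1|$ is bounded in $L^4$. Thus (S1) and Hölder's inequality give $D(\tau)\le Ck^{-1/4}+C\int_0^\tau D$, and so

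$$
D\le Ck^{-1/4}.\tag{S9}
$$

*Amplitude equation.* The error $\nu D$ in (S8) is of order one, so $w$ cannot be found from (S5) and (S9) directly. We use instead

$$
L=\mathbb E\ln P=-\ln(1-w^2)+2\operatorname{Re}\mathbb E\ln(1+wx)=-\ln(1-w^2)+O(D).
$$

At fixed $\zeta$, the equation for $M$ gives $\partial_\tau\ln P=\operatorname{Re}(H\bar z)$. Its expectation is $\gamma|Z|^2$, in which $\nu$ has cancelled exactly. Adding the contribution of $\theta'$ gives

$$
L'=\gamma|Z|^2-\frac{2w}{1-w^2}\,\mathbb E[\xi\operatorname{Im}x].
$$

Insert $\bar zI[z]=\sum_{l,n}c_lc_n\bar x^le^{in\chi}G_n$. Only the terms $l=n\pm1$ survive averaging. With $c_{-1}=0$,

$$
\langle\xi\operatorname{Im}x\rangle=-\frac12\sum_{n\ge0}c_n(c_{n+1}-c_{n-1})\operatorname{Re}(\zeta^{-n}G_n).
$$

The coefficient $c_n(c_{n+1}-c_{n-1})$ equals $-w(1-w^2)(2-w^2)$ for $n=1$ and $(1-w^2)^3w^{2n-3}$ for $n\ge2$. Put $a_n=\mathbb E\operatorname{Re}(\hat\zeta^{-n}\hat G_n)$, so that $a_0=0$ and $|a_n|\le1$. Lemma 1 and (S9) yield

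$$
-\ln(1-w^2)=E_0+\int_0^\tau w^2\Big[\gamma-(2-w^2)a_1+(1-w^2)^2\sum_{n\ge2}w^{2n-4}a_n\Big]+O(k^{-1/4}).\tag{S10}
$$

The bracket is at most $\gamma+3$ in modulus, and $w^2\le\min\{1,-\ln(1-w^2)\}$. By Gronwall's inequality, the left side stays within $O(k^{-1/4})$ of the interval (S7). For large $k$, therefore, $w$ does not leave $(w_-,w_+)$, and all the estimates hold on $[0,T]$.

*Gaussian limit.* By (S10), the functions $w^2$ have uniformly convergent subsequences as $k\to\infty$. Call a limit $y$. The processes $\hat\theta,\hat G_1,\hat G_2,\dots$ are tight in $C[0,T]$, because their derivatives are bounded in $L^2$. Pass to a subsequence along which they converge jointly with $\omega$, and drop the hats on the limits.

Cumulants of order at least three vanish in the limit. The $G_n$, $n\ge1$, are thus jointly Gaussian, and they are independent of $(\theta(0),\omega)$. Their second moments are

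$$
\mathbb E\,G_n(\tau_1)G_l(\tau_2)=0,\qquad \mathbb E\,G_n(\tau_1)\overline{G_l(\tau_2)}=\mathbb E\,\zeta(\tau_1)^n\zeta(\tau_2)^{-l}.
$$

Rotation invariance gives the first identity and makes the second expression vanish for $n\ne l$. So the $G_n$ are mutually independent.

By (S6), $\theta$ is a function of $(\theta(0),\omega,G_1)$. By uniform integrability, $a_n\to0$ for $n\ge2$. Equations (S6) and (S10) now become (5), with $G=G_1$. This proves existence.

*Uniqueness.* Let $(y,\theta)$ and $(y_*,\theta_*)$ solve (5). Since $|a|\le1$, both $y$ and $y_*$ stay in a compact subset of $(0,1)$ on $[0,T]$.

Start with any coupling $\pi_0$ of the paths $\zeta,\zeta_*$. Given $\pi_m$, take a circular Gaussian pair $(G,G_*)$ whose covariance is that of $(\zeta,\zeta_*)$ under $\pi_m$. Solve the two phase equations with this pair and a common independent $(\theta(0),\omega)$. The result is a new coupling $\pi_{m+1}$ of the same two laws.

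Let $D_m=\|\zeta-\zeta_*\|_2\le2$ under $\pi_m$. Since $G-G_*$ is Gaussian, $\|G-G_*\|_4\le CD_m$. Hence (S1) gives

$$
D_{m+1}(\tau)\le C\int_0^\tau\big(D_m+|y-y_*|\big),\qquad|a-a_*|\le D_m+D_{m+1}.
$$

By Fatou's lemma, the function $\limsup_mD_m+|y-y_*|$ is bounded by a constant times its own integral. It therefore vanishes, and the two solutions agree in law.

Convergence thus holds without passing to subsequences. Since $|Z|^2=w^2+O(D)$, Eq. (S4) completes the proof of Theorem 1. ∎

## III. The phase diagram

In this section we prove Theorem 2. From now on, $\zeta=e^{i\theta}$ and $G$ refer to system (5).

*Accumulated alignment.* Put $Q(\tau)=\int_0^\tau a$ and $\Phi(y)=\frac12\ln[(1-y)^{-2}-1]$. The function $\Phi$ increases from $-\infty$ to $\infty$ on $(0,1)$. By (5), $\Phi(y)'=\gamma/(2-y)-a$, so

$$
\frac{\gamma\tau}2-Q(\tau)\le\Phi(y(\tau))-\Phi(y_0)\le\gamma\tau-Q(\tau).\tag{S11}
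$$

Let $q=\sigma/\beta(y)\le\sigma$, and introduce a time $s$ by $d\tau=q\,ds$. From (5),

$$
|q'|\le(\gamma+2)q,\qquad|dq/ds|\le(\gamma+2)\sigma^2.\tag{S12}
$$

Given $G$ and $\omega$, the map $\zeta(0)\mapsto\zeta(s)$ extends to an automorphism of the disk. The image $u=u_\omega(s)$ of the origin solves

$$
\frac{du}{ds}=i\omega u+\frac q2\big(G-\bar Gu^2\big),\qquad u(0)=0.
$$

Since $\theta(0)$ is uniform, $\mathbb E[\zeta\mid G,\omega]=u$. The quantity $\ell_\omega=-\ln(1-|u_\omega|^2)\ge0$ satisfies $\ell_\omega'=\operatorname{Re}(\bar Gu_\omega)$. Let $\mathbb E_G$ denote expectation over $G$ alone, and put $\alpha_\omega=\mathbb E_G[\bar Gu_\omega]$. Then

$$
a=\operatorname{Re}\int g(\omega)\,\alpha_\omega\,d\omega,\qquad Q=\int g(\omega)\,\mathbb E_G\ell_\omega\,d\omega\ge0.\tag{S13}
$$

*Complex frequencies.* For $\eta=\operatorname{Im}\omega\ge0$,

$$
\frac{d|u|^2}{ds}=-2\eta|u|^2+q\operatorname{Re}(\bar Gu)(1-|u|^2).
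$$

Thus $|u|<1$, and $\alpha_\omega$ is bounded, analytic in the upper half-plane, and continuous up to the real axis. Moreover,

$$
|u(s)|\le\frac12\int_0^se^{-\eta x}\,(q|G|)(s-x)\,dx.\tag{S14}
$$

Shift the first integral in (S13) to $\eta=1$, where $\int|g|=\sqrt e<2$. This gives

$$
|a(s)|\le\int_0^se^{-x}q(s-x)\,dx.\tag{S15}
$$

For $\eta>0$, insert (S14) into the quadratic term of Duhamel's formula for $u$. By Hölder's inequality,

$$
\alpha_\omega(s)=\frac12\int_0^se^{i\omega x}\,q(s-x)\,\mathbb E\big[\zeta(s-x)\bar\zeta(s)\big]\,dx+O(\sigma^3/\eta^3),\tag{S16}
$$

with an absolute constant. By the phase equation, the covariance in (S16) differs from $e^{-x^2/2}$ by at most $\sigma x$.

*Proof of (a).* We have $|a|\le\mathbb E|G|=\sqrt\pi/2$. If $\gamma>\sqrt\pi$, the bracket in (5) is at least $\gamma-\sqrt\pi>0$, and $y\to1$.

Suppose instead that $\gamma>2\sigma/\beta(y_0)$. As long as $y$ has stayed at or above $y_0$, Eq. (S15) gives $|a|\le\sigma/\beta(y_0)$. The bracket is then bounded below by a positive constant. So $y$ increases for all time and tends to 1.

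*Proof of (b).* Let $\gamma\le1$, fix $y_1\in(y_0,1)$, and put $q_1=\sigma/\beta(y_1)$. We work up to the first time at which $y=y_1$, so that $q\ge q_1$. We show that $Q$ grows linearly.

For $\eta\ge1$, Eqs. (S12) and (S16) give $\eta\alpha_{i\eta}=\frac q2(1-e^{-\eta s})+O(1/\eta)$, with a constant depending only on $\sigma$. We can therefore fix $\eta=\eta(\sigma,y_1)$ so large that

$$
\eta\operatorname{Re}(\alpha_{i\eta}-\alpha_{2i\eta})\ge\frac{q_1}4(1-e^{-\eta s})^2-\frac{q_1}8 .
$$

Let $\Psi_\omega=\int_0^\tau\alpha_\omega\,d\tau_1$. Since $\int e^{-\eta s}d\tau\le\sigma/\eta$, we obtain

$$
\eta\operatorname{Re}(\Psi_{i\eta}-\Psi_{2i\eta})\ge\frac{q_1}8(\tau-\tau_0),\qquad\tau_0=\frac{4\sigma}\eta .
$$

The function $\Psi_\omega$ is bounded and analytic in the upper half-plane. On the real axis its real part is $\mathbb E_G\ell_\omega\ge0$. Poisson's formula gives

$$
\eta\operatorname{Re}(\Psi_{i\eta}-\Psi_{2i\eta})=\frac1\pi\int\frac{\eta^2(2\eta^2-\omega^2)}{(\omega^2+\eta^2)(\omega^2+4\eta^2)}\,\mathbb E_G\ell_\omega\,d\omega .
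$$

The fraction is at most $1/2$, and it is negative for $|\omega|>\sqrt2\eta$. It is therefore at most $g(\omega)/[2g(\sqrt2\eta)]$. By (S13),

$$
Q(\tau)\ge c\,(\tau-\tau_0)_+,\qquad c=\frac\pi4\,q_1\,g(\sqrt2\eta).
$$

Neither $c$ nor $\tau_0$ depends on $\gamma$. Set

$$
\gamma_0=\min\Big\{1,\ c,\ \frac{\Phi(y_1)-\Phi(y_0)}{\tau_0}\Big\}.
$$

For $\gamma<\gamma_0$, Eq. (S11) gives $\Phi(y)\le\Phi(y_0)+\gamma\tau_0<\Phi(y_1)$, so $y$ never reaches $y_1$. The bound on $Q$ then holds for all time. Hence $\Phi(y)\to-\infty$ and $y\to0$.

*Proof of (c).* Let $\gamma\le1$. Integrate (S16) against $g$ along $\eta=1$, and use $\int g(\omega)e^{i\omega x}d\omega=e^{-x^2/2}$. By (S12) and the covariance bound, uniformly in time,

$$
a=\frac q2\int_0^se^{-x^2}dx+O(\sigma^2)=\frac{\sqrt\pi\,\sigma}{4\beta(y)}\operatorname{erf}(s)+O(\sigma^2).\tag{S17}
$$

Therefore

$$
y'=\sigma y(1-y)\big[\kappa-\operatorname{erf}(s)f(y)+O(\sigma)\big].
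$$

The function $f$ is decreasing. If $\kappa>f(y_0)$ and $\sigma$ is small, the bracket is bounded below by a positive constant while $y\ge y_0$. Hence $y\to1$.

If $\kappa<f(y_0)$, choose $y_1>y_0$ and $s_0$ with $\kappa<\operatorname{erf}(s_0)f(y_1)$. The value $s_0$ is reached at a time $\tau\le\sigma s_0$, when $y=y_0+O(\sigma^2)<y_1$. From then on, the bracket is bounded above by a negative constant while $y\le y_1$. Hence $y\to0$. ∎

## IV. Bounds on the largest Lyapunov exponent

In this section we prove Theorem 3.

*Tangent process.* The two runs have the same law on the tree, so they share the frame $M_\tau$. Estimate (S9) applies to each run. The compactness and uniqueness arguments of Sec. II apply unchanged to the pair.

The limit is a pair $(\theta,\tilde\theta)$ that solves the phase equation of (5) with common $\omega$ and $y$. It is driven by a circular Gaussian pair $(G,\tilde G)$, independent of $(\theta(0),\omega,\epsilon)$, whose covariance is that of $(\zeta,\tilde\zeta)$. Its law is invariant under a common rotation and under exchange of the runs. The rotation invariance, which already holds for the reference phases, absorbs the angle $\chi$. With $M^0(\zeta)=(\zeta+\sqrt y)/(1+\sqrt y\,\zeta)$, we get

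$$
\operatorname{Lim}d=\mathbb E\,|M^0(\zeta)-M^0(\tilde\zeta)|.
$$

Put $v=(\tilde\theta-\theta)/d_0$ and $\Xi=(\tilde G-G)/d_0$. Since $\Xi$ is Gaussian, $\|\Xi\|_m\le C_m\|v\|_2$. By (S1) and Gronwall's inequality, all moments of $v$ and $v'$ are bounded on compact time intervals, uniformly in $d_0$. It follows that $\Xi$ is uniformly Lipschitz in $L^2$, and $(v,\Xi)$ is tight as $d_0\to0$. By exchange symmetry, $\Xi$ is uncorrelated with $G+\tilde G$, hence independent of it.

Every limit point therefore satisfies $v'=-\operatorname{Re}(\bar\zeta G)v+\operatorname{Im}(\bar\zeta\Xi)$ and $v(0)=\epsilon$. Equivalently,

$$
v(\tau)=\epsilon X(\tau)+\int_0^\tau\frac{X(\tau)}{X(\tau_1)}\operatorname{Im}(\bar\zeta\Xi)(\tau_1)\,d\tau_1,\qquad X=\exp\Big(-\int_0^\tau\operatorname{Re}(\bar\zeta G)\Big).\tag{S18}
$$

Here $\Xi$ is circular Gaussian, has the covariance of $\zeta v$, and is independent of $\mathcal S=(\theta(0),\omega,\epsilon,G)$. By (S18), this covariance solves a linear Volterra equation in two time variables with locally bounded kernel. It is thus unique, and the limit exists.

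Uniform integrability gives $\Lambda=\mathbb E[\,|\partial_\zeta M^0|\,|v|\,]$. The law of $(\zeta,v)$ is invariant under rotations of $\zeta$, and $|\partial_\zeta M^0|$ has mean 1 on the circle. Hence

$$
\Lambda(\tau)=\mathbb E|v(\tau)|.
$$

We record two further facts. First, $X=\partial\theta(\tau)/\partial\theta(0)$ is a Poisson kernel in $\theta(0)$, with parameter of modulus $|u|$. Therefore

$$
\mathbb E[X\mid G,\omega]=1,\qquad\mathbb E[X^2\mid G,\omega]=\frac{1+|u|^2}{1-|u|^2}\ge e^{\ell_\omega}.\tag{S19}
$$

Since $\mathbb E[v\mid\mathcal S]=\epsilon X$, this gives $\Lambda\ge1$.

Second, let $\sharp$ mark an independent copy of the whole process. If $b$ is a process determined by $\mathcal S$, then $\operatorname{Im}\int b\,\Xi$ is conditionally a centered Gaussian variable with variance

$$
\tfrac12\,\mathbb E^\sharp\Big|\int b\,\zeta^\sharp v^\sharp\Big|^2.\tag{S20}
$$

*The case $y\not\to1$.* Choose $y_1<1$ and times $\tau_n\to\infty$ with $y(\tau_n)\le y_1$. By (S12), $\beta(y)$ is bounded on $[\tau_n,\tau_n+1]$, uniformly in $n$. Fix a small $\rho>0$, let $W=[\tau_n,\tau_n+\rho]$, and define the event

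$$
\mathcal E=\Big\{\int_W\big(|\omega|\beta(y)/\sigma+|G|\big)\le\tfrac18\Big\}.
$$

By Markov's inequality, $\mathbb P(\mathcal E^c)\le C\rho\le1/2$. On $\mathcal E$, both $\theta$ and $\ln X$ vary by at most $1/8$ over $W$.

By (S18),

$$
Y:=\frac{X(\tau_n)}{X(\tau_n+\rho)}\,v(\tau_n+\rho)-v(\tau_n)=\operatorname{Im}\int_Wb\,\Xi,\qquad b=\frac{X(\tau_n)}{X}\,\bar\zeta .
$$

In (S20), Jensen's inequality for the average over $\Xi^\sharp$ lets us replace $v^\sharp$ by $\epsilon^\sharp X^\sharp$ and obtain a lower bound. On $\mathcal E\cap\mathcal E^\sharp$, the function $b\zeta^\sharp X^\sharp$ has modulus at least $e^{-1/4}X^\sharp(\tau_n)$, and its argument moves by at most $1/4$. Its integral over $W$ thus has modulus at least $\rho X^\sharp(\tau_n)/2$. Since $Y$ is conditionally Gaussian,

$$
\Lambda(\tau_n)+2\Lambda(\tau_n+\rho)\ge\mathbb E\big[|Y|;\mathcal E\big]\ge c\rho\,\mathbb E\big[X(\tau_n)^2;\mathcal E\big]^{1/2}.
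$$

The event $\mathcal E$ depends only on $(G,\omega)$. Also $0\le\ell_\omega(\tau)\le\int_0^\tau|G|$, so $\|\ell_\omega(\tau)\|_2\le\tau$. By (S19), Jensen's inequality on $\mathcal E$, Eq. (S13) and the Cauchy–Schwarz inequality,

$$
\mathbb E\big[X(\tau_n)^2;\mathcal E\big]\ge\tfrac12\exp\mathbb E[\ell_\omega(\tau_n);\mathcal E]\ge\tfrac12\exp\big(Q(\tau_n)-\tau_n\sqrt{C\rho}\big).
$$

Let $n\to\infty$ and then $\rho\to0$. We obtain

$$
\lambda_{max}\ge\frac\sigma2\,\limsup_n\frac{Q(\tau_n)}{\tau_n}.\tag{S21}
$$

By (S11), $Q(\tau_n)\ge\gamma\tau_n/2-C$. Hence $\lambda_{max}\ge\sigma\gamma/4$, which is alternative (b).

If $y\to0$ and $\gamma\le1$, then (S17) and (S21) also give the bound $\lambda_{max}\ge\sqrt\pi\sigma^2/8-O(\sigma^3)$ quoted in the main text.

*The case $y\to1$.* Now $q\to0$, so $a\to0$ by (S15). Then $(\ln(1-y))'\to-\gamma$, and $q(\tau)\le Ce^{-\gamma\tau/2}$.

We first bound oscillatory integrals. Let $n\ge0$ be an integer and let $W\subset[n,n+1]$ be an interval. Suppose a process $Y$ satisfies $\mathbb E[|Y|^2+|Y'|^2\mid\omega]\le\mu^2$ on $W$. Then, for every real $\omega_0$,

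$$
\Big\|\int_We^{i(\omega-\omega_0)s}\,Y\,d\tau\Big\|_2\le C\mu\,e^{-\gamma n/4}.\tag{S22}
$$

Indeed, integration by parts with $d\tau=q\,ds$ and (S12) bounds the conditional $L^2$ norm by $C\mu\min\{1,q(n)/|\omega-\omega_0|\}$. The integral of the square of this bound against $g$ is at most $C\mu^2q(n)$.

Write $\theta=\omega s+\vartheta$, so that $|\vartheta'|\le|G|$. Apply (S22) with $Y=e^{i\vartheta}$. Since $G$ and $\zeta$ have the same covariance, the Gaussian variable

$$
J(\tau)=\int_n^\tau e^{-i\omega_0s}G\,d\tau_1,\qquad n\le\tau\le n+1,
$$

has standard deviation at most $Ce^{-\gamma n/4}$. Given $\omega=\omega_0$, integration by parts yields

$$
\Big|\int_n^\tau\bar\zeta G\Big|\le|J(\tau)|+\int_n^\tau|G||J| .
$$

A product of two Gaussian variables has subexponential Orlicz norm at most a constant times the product of their standard deviations. The right side therefore has Orlicz norm at most $Ce^{-\gamma n/4}$.

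These bounds are summable. The contribution to $\ln X$ from times after $n_0$ thus has arbitrarily small Orlicz norm when $n_0$ is large. The earlier contribution is at most $\int_0^{n_0}|G|$, which has all exponential moments. Consequently, for every $m$,

$$
\mathbb E\big[X(\tau)^m+X(\tau)^{-m}\mid\omega\big]\le C_m\qquad\text{for all }\tau\text{ and }\omega.\tag{S23}
$$

Let $V(\tau)=\max_{\tau_1\le\tau}\|v(\tau_1)\|_2\ge1$. Fix $\tau$, and put $W_n=[n,n+1]\cap[0,\tau]$ and $V_n=V(\min\{n+1,\tau\})$. By (S18) and (S23), the conditional $L^m$ norms of $v$ and $v'$ given $\omega$ are at most $C_m(1+n)V_n$ on $W_n$.

To bound the contribution of $W_n$ to the integral in (S18), use (S20). Then apply (S22) to the copy $\sharp$, conditionally on $\omega_0=\omega$, with

$$
Y=\frac{X(\tau)}{X}\,e^{i(\vartheta^\sharp-\vartheta)}\,v^\sharp,\qquad\mu=C(1+n)V_n .
$$

Summing over $n$ gives

$$
\|v(\tau)\|_2\le C+C\sum_{0\le n\le\tau}(1+n)\,e^{-\gamma n/4}\,V_n .
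$$

Choose $n_0$ so that the coefficients of $V_n$ with $n\ge n_0$ sum to at most $1/2$. Then $V(\tau)\le C+CV(n_0)+V(\tau)/2$, so $V$ is bounded. Hence $1\le\Lambda\le V\le C$, which is alternative (a). This completes the proof of Theorem 3. ∎
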